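# Large-System Capacity of Coded Iterative Linear Solvers with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Slow workers limit how fast a cluster can solve many linear systems that share one matrix. We determine the best possible error exponent for large clusters. The matrix is accessed only through matrix-vector products, and the error is the worst case over contractions of any dimension.

When products have independent random durations with known laws, can be cancelled, and are communicated instantly, the exponent has a single-letter formula. The formula bounds every adaptive, randomized or nonlinear scheme at every cluster size. A code with no decoding barrier between consecutive iterations attains it as the numbers of workers and problems grow in proportion. In the same limit, coding is at most $e/(e-1)$ times faster than the best adaptive replication, and this constant is sharp.

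With exact arithmetic and unrestricted message sizes, we also determine the optimal error of every fixed asynchronous execution up to a constant factor. This yields the large-system exponent for stationary mixing stragglers with communication delay, when the scheme does not control the timing.

**Index Terms**—Coded computing, stragglers, iterative linear solvers, error exponent, replication.

## I. Introduction

A parallel computation often spends much of its time waiting for a few slow workers. Lee et al. [2] showed that an $(n,k)$ maximum distance separable (MDS) code lets a linear computation end when $k$ of $n$ workers finish. Yang, Grover and Kar [1] brought coding to iterative solvers. They encode $k$ right-hand sides into $n$, let each worker iterate until a deadline, and combine all the partial results. Their error exponent improves on that of a fixed replication scheme. They leave open which code is best, and they name general iterative and multi-stage computation as the next goal.

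Two questions lie behind that work. How fast can *any* scheme converge on straggling workers? How much of that speed requires coding, if replication may also adapt? We answer both for large systems.

The main construction can be seen with two problems and three workers. Give the workers the iterates $\mathbf x_1$, $\mathbf x_2$ and $\mathbf x_1+\mathbf x_2$, and ask each for one step of $\mathbf x\mapsto\mathbf B\mathbf x+\mathbf r$. An MDS decoder waits for two results. But if the third worker finishes first, its result is already a valid iterate for the right-hand side $\mathbf r_1+\mathbf r_2$. It can be encoded with early results from other groups and sent into the next iteration at once. Only the basis of the problems has changed, and the change can be undone much later. The time per iteration is then governed by the *mean* of the accepted durations, whereas a decoder pays their *maximum*.

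Earlier work on coded iterations includes substitute decoding [3] and polynomial codes for several steps [4], both for a single system whose matrix is split among workers. Hierarchical codes [5] and universally decodable matrices [6] use partial work within one multiplication, and [7] studies execution-time limits for a single coded job. Replication and relaunch policies are analyzed in [8], [9]. To our knowledge, none of these works determines the optimal convergence rate over all schemes.

Lower bounds on the number of products needed for one system appear in [10]–[13]. We use their device of a hidden random rotation. Recoding without decoding is borrowed from network coding [14].

The contributions are as follows.

- For independent durations with cancellation and instant communication, we find the large-system error exponent and a code that attains it (Theorem 3.1).
- In that model, we show that the largest possible gain of coding over adaptive replication is $e/(e-1)$ (Theorem 4.1). For shifted-exponential workers and $k<n$, the new code is strictly faster than every replication scheme and than MDS decoding at each iteration (Theorem 4.2).
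- In exact arithmetic, we show that the optimal error of a fixed asynchronous execution is determined by how many products $k$ causal chains can cover (Theorem 3.2). This extends the formula to uncontrolled stragglers with memory and delay (Theorem 3.3).

## II. System Model and Problem Formulation

### A. Preliminaries on Iterative Solvers

We write $k$ linear systems in the fixed-point form
$$\mathbf X^*=\mathbf B\mathbf X^*+\mathbf R,\qquad \mathbf B\in\mathbb R^{N\times N},\quad \mathbf 0\ne\mathbf R\in\mathbb R^{N\times k}.$$
The error of an estimate is $\mathrm{err}=\|\hat{\mathbf X}-\mathbf X^*\|_F/\|\mathbf R\|_F$. Fix $\gamma\in(0,1)$. All results hold for each of two classes:

- all matrices with $\|\mathbf B\|_2\le\gamma$, for which we put $\rho=\gamma$;
- symmetric matrices with $\|\mathbf B\|_2\le\gamma$, for which we put $\rho=\gamma/(1+\sqrt{1-\gamma^2})$.

The *base method* is the iteration $\mathbf x\mapsto\mathbf B\mathbf x+\mathbf r$ in the first case and Chebyshev iteration in the second. Each step costs one product with $\mathbf B$. Step $d$ is a linear map $\mathcal L_d$ on a *state* of at most three vectors, one of which is $\mathbf r$. After $D$ steps the estimate is a polynomial in $\mathbf B$ of degree $D$ applied to $\mathbf R$, and the standard bound is
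$$\mathrm{err}\le 2\rho^{D+1}/(1-\gamma).\tag{1}$$

### B. Distributed Computing with Random Stragglers

A *scheme* knows $\mathbf R$ and learns about $\mathbf B$ only through products $\mathbf q\mapsto\mathbf B\mathbf q$. Each of $n$ workers computes one product at a time. All other computation is free and may be adaptive, randomized and nonlinear. The scheme starts finitely many products and outputs $\hat{\mathbf X}$ at a deadline $T$.

**Assumption 1.** The durations of the products at worker $i$ are copies of a random variable $V_i\in[v_{\min},\infty]$ with known law, where $v_{\min}>0$. They are independent of each other, of the other workers and of the data, and are not known in advance. A running product may be cancelled, in which case it returns nothing. Communication is instant. Completions are processed before other actions at the same instant.

The *$M$-fold system* has $M$ independent copies of each worker and $K=Mk$ problems. Its optimal error exponent $E_M$ is the supremum of all $E$ for which some schemes, possibly depending on $T$ and $N$, satisfy
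$$\sup_{N,\mathbf B,\mathbf R}\Pr\left(\mathrm{err}>e^{-ET}\right)\to0\qquad(T\to\infty).$$

### C. Preliminaries on Chains

The completed products form a partially ordered set $P$. We write $\pi'\prec\pi$ if the result of $\pi'$ is available when $\pi$ starts. A *chain* is a totally ordered subset, and an *antichain* has no comparable pair. Let $c_k(P)$ be the largest size of a union of $k$ chains.

## III. Coded Iterative Computing at Capacity

### A. The Barrier-Free Coded Algorithm

For a timeout $\tau\in(0,\infty)$, define
$$p_i(\tau)=\Pr(V_i\le\tau),\quad a_i(\tau)=\mathbb E[V_i;\,V_i\le\tau],\quad b_i(\tau)=\mathbb E\min(V_i,\tau).$$
The *capacity*, in iterations per unit time, is
$$\boxed{\;C=\inf_{\lambda\ge0}\Big\{\lambda+\frac1k\sum_{i=1}^n\psi_i(\lambda)\Big\},\qquad \psi_i(\lambda)=\sup_{\tau}\frac{p_i(\tau)-\lambda a_i(\tau)}{b_i(\tau)}.\;}\tag{2}$$
Small timeouts show that $\psi_i\ge0$. The value $\psi_i(0)$ is the optimal restart rate of Luby, Sinclair and Zuckerman [15]. Formula (2) is unchanged on passing to the $M$-fold system.

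A *plan* is a finitely supported family $u_{i\tau}\ge0$ satisfying
$$\sum_\tau u_{i\tau}b_i(\tau)\le1\ \text{ for each }i,\qquad \sum_{i,\tau}u_{i\tau}a_i(\tau)\le k.\tag{3}$$
Its *value* is $\beta=\sum u_{i\tau}p_i(\tau)$. Here $u_{i\tau}$ is the rate at which worker $i$ starts products with timeout $\tau$. The first constraint charges each worker for all its attempts. The second charges the $k$ problems only for attempts that succeed.

**Lemma 3.1.** The supremum of the values of plans is $kC$.

*Proof.* Let $F(x)$ be this supremum with $x$ in place of $k$ in (3). It is concave, nondecreasing and at most $n/v_{\min}$. Optimizing each worker separately gives $\sup_{x\ge0}[F(x)-\lambda x]=\sum_i\psi_i(\lambda)$ for $\lambda\ge0$. Hence $F(k)\le\lambda k+\sum_i\psi_i(\lambda)$, with equality when $\lambda$ is a supergradient of $F$ at $k$. ∎

Fix $\epsilon>0$ and a plan of value $\beta>0$, omitting pairs with $p_i(\tau)=0$. Put
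$$u_\Sigma=\sum u_{i\tau},\quad \bar p=\frac{\beta}{u_\Sigma},\quad h=\epsilon v_{\min},\quad m=\frac{(1+2\epsilon)k}{h\beta},\quad D=\lceil K^{1/6}\rceil,\quad \Delta=K^{2/3}.$$

Time is divided into slots of length $h$. To *launch* a state, draw $(i,\tau)$ with probability $u_{i\tau}/u_\Sigma$, and let an idle copy of worker $i$ apply one step with timeout $\tau$. A launch succeeds with probability $\bar p$.

Let $\nu$ be the law of the duration of a successful launch, rounded up to whole slots. By (3), its mean is at most $(1+\epsilon)k/(h\beta)<m$. Choose a bounded integer variable $\xi$ of mean $m$ that stochastically dominates $\nu$.

**Algorithm 1: Barrier-free coding (one epoch of $D$ steps)**

**Input:** $K$ states, held in $K$ registers.

1. **Timetables.** For each register $j$, independently draw slots $t_{j,0}<\dots<t_{j,D}$. The first has law $\Pr(t_{j,0}=t)=\Pr(\xi>t)/m$ for $t\ge0$, and the increments are independent copies of $\xi$. For $d<D$, the registers with $t_{j,d}=t$ form *group* $(t,d)$.
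2. **Encoding.** At slot $t$, let $\mathbf W$ hold the $x\ge1$ states of group $(t,d)$ as columns. Take a fixed matrix $\mathbf G_x$ with $x$ rows and $\lceil(x+2\Delta)/\bar p\rceil$ columns, any $x$ of which are independent. Launch every column of $\mathbf W\mathbf G_x$.
3. **Recoding.** Let $\mathbf y_s=\mathcal L_d\mathbf W\mathbf g_s$ be the $s$-th result of the group to arrive, where $\mathbf g_s$ is its column of $\mathbf G_x$. For $s\le x$, immediately compute
$$\mathbf o_s=\frac{\mathbf g_s-\sum_{s'<s}\langle\mathbf g_s,\mathbf o_{s'}\rangle\mathbf o_{s'}}{\sigma_s},\qquad \mathbf w'_s=\frac{\mathbf y_s-\sum_{s'<s}\langle\mathbf g_s,\mathbf o_{s'}\rangle\mathbf w'_{s'}}{\sigma_s},$$
where $\sigma_s>0$ makes $\|\mathbf o_s\|=1$. Store $\mathbf w'_s$ in the register of the group with the $s$-th earliest $t_{j,d+1}$, breaking ties arbitrarily.
4. **Decoding.** After $\lceil(1+\epsilon)mD\rceil$ slots, cancel all products and undo the changes of basis using (4) below.

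The epoch *fails* if a timetable overruns it, a required worker is unavailable, or a register is not refilled when due. In that case, keep the input states.

By induction, $\mathbf w'_s=\mathcal L_d\mathbf W\mathbf o_s$, and the vectors $\mathbf o_s$ are orthonormal. For each $d$ the groups partition the registers. So the matrices of all $K$ states satisfy $\mathbf W^{(d+1)}=\mathcal L_d\mathbf W^{(d)}\mathbf Q_d$, with $\mathbf Q_d$ known and orthogonal. Therefore
$$\mathbf W^{(D)}(\mathbf Q_0\cdots\mathbf Q_{D-1})^\top=\mathcal L_{D-1}\cdots\mathcal L_0\mathbf W^{(0)}.\tag{4}$$
A successful epoch reproduces $D$ steps of the base method exactly, and the next epoch continues from there.

Only linearity was used. The algorithm therefore also applies to PageRank iterations and to multi-stage computations with a different matrix at each stage.

### B. The Optimal Error Exponent

**Theorem 3.1 (Capacity).** Under Assumption 1,
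$$E_M\le C\log\frac1\rho\quad\text{for every }M\ge1,\qquad\lim_{M\to\infty}E_M=C\log\frac1\rho.$$
For every $c<C$ and all large $M$, Algorithm 1 with a suitable plan and $\epsilon$ completes at least $cT$ steps on every problem, with probability tending to one as $T\to\infty$.

*Proof overview.* The timetables keep the load steady, so concentration and (3) make failures rare (Section VII-A). For the converse, a hidden rotation reduces any scheme to a matrix polynomial whose minors have degree at most $c_k(P)$. This bounds the error from below (Section VII-B). Charging $\lambda$ per unit of time on each chain then gives $\mathbb E\,c_k(P)\le kCT$ (Section VII-C).

### C. Bounds beyond the i.i.d. Case

The measurements in [1] show persistent differences in speed, and real networks have delay. We first treat an arbitrary fixed pattern of computation and communication.

Let $P$ be a finite partially ordered set. In a *scheme on $P$*, the input of product $\pi$ is any function of $\mathbf R$, shared randomness and the results of products $\pi'\prec\pi$. The decoder knows $P$ and sees all results. Message sizes are unrestricted and arithmetic is exact.

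**Algorithm 2: Random recoding**

Fix a finite set of product labels. Draw independent standard Gaussian vectors $\mathbf g_\pi\in\mathbb R^k$ and scalars $\alpha_{\pi'\pi}$, and choose a small $\epsilon>0$. Product $\pi$ computes
$$\mathbf y_\pi=\mathbf B\Big(\mathbf R\mathbf g_\pi+\epsilon\sum_{\pi'\prec\pi}\alpha_{\pi'\pi}\mathbf y_{\pi'}\Big).$$
Decode linearly, as described in Section VII-D.

**Theorem 3.2 (Every execution).**

(a) For every scheme on $P$ and every $\eta>0$, some instance of sufficiently large dimension has, with probability at least $1-\eta$,
$$\mathrm{err}\ge\frac{\sqrt{1-\rho}}{6}\,\rho^{\,c_k(P)/k+1}.\tag{5}$$

(b) For almost all coefficients and all sufficiently small $\epsilon$, Algorithm 2 achieves
$$\mathrm{err}\le\frac{3}{1-\gamma}\,\rho^{\,c_k(P)/k}$$
on every instance, simultaneously for all partial orders $P$ on subsets of the labels.

The proof is in Section VII-D. The workers never need to know which $k$ chains are best. Random recoding realizes their value after the fact.

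**Assumption 2.** The products of each worker occupy non-overlapping time intervals of length at least $v_{\min}$. These intervals form a stationary mixing process. The processes are independent of each other and of the data, and the scheme does not control them. Information is available locally at once, and elsewhere after a delay $\delta\ge0$.

Let $\#_i(I)$ count the products of worker $i$ contained in a closed interval $I$. Define
$$\Pi_i(\lambda,L)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big[\#_i(I)-\lambda(|I|+\delta)\big],\qquad\psi_i^\delta(\lambda)=\sup_{L>0}\frac{\mathbb E\,\Pi_i(\lambda,L)}{L}.$$
The maximum is over finite families of subintervals of $[0,L]$ with disjoint interiors. Let $C_\delta$ be (2) with $\psi_i^\delta$ in place of $\psi_i$. Each term still involves only one worker.

**Theorem 3.3 (Memory and delay).** Under Assumption 2, with exact arithmetic and unrestricted messages, $E_M\le C_\delta\log(1/\rho)$ for every $M$, and $E_M\to C_\delta\log(1/\rho)$ as $M\to\infty$.

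The proof is in Section VII-E.

## IV. Comparison with Replication-Based and MDS Schemes

### A. The Largest Possible Gain from Coding

In a *replication scheme*, every product applies one step to the current state of a single problem. That problem advances when the first such copy finishes. Starts, cancellations and assignments to workers may depend arbitrarily on the past.

Let $C_{\rm rep}$ be the supremum of the rates $c$ for which, for some $M$, a replication scheme completes $cT$ steps on every problem with probability tending to one.

**Theorem 4.1.** Under Assumption 1,
$$(1-1/e)\,C\le C_{\rm rep}\le C.$$
The constant $1-1/e$ cannot be increased, even for identical workers.

*Proof overview.* We turn each component of a plan into teams that replicate one problem. Convexity reduces their analysis to workers that either finish in a fixed time or never finish. Such workers also give the matching upper bound. See Section VII-F.

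The constant has the same origin as the correlation gap in stochastic optimization [16]. Replication commits each attempt to one problem, whereas coding pools the successes.

### B. Shifted-Exponential Workers

**Theorem 4.2.** Under Assumption 1, let every $V_i$ be $1$ plus an exponential variable of rate $\mu$, and let $\theta=k/n<1$. Then
$$\frac1C=\inf_{0<p<1}\max\Big\{1+\frac1\mu\Big(1+\frac{1-p}{p}\log(1-p)\Big),\ \theta\Big(\frac1p+\frac1\mu\Big)\Big\}<1+\frac\theta\mu\le\frac1{C_{\rm rep}}.$$
The last inequality is an equality when $1/\theta$ is an integer.

The proof is in Section VII-G.

Compare this with applying an MDS code across the problems and decoding at each iteration. That scheme waits for the $K$-th of $Mn$ durations. As $M\to\infty$, this time tends to $1+\mu^{-1}\log\frac1{1-\theta}$, which exceeds $1+\theta/\mu$. For $\mu=1$ and $\theta=1/2$, the formulas give the following large-system values.

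| Scheme | Time per iteration |
|---|---|
| One worker per problem | 2 |
| MDS decoding at each iteration | 1.693 |
| Best adaptive replication | 1.5 |
| Algorithm 1 (optimal) | 1.368 |

## V. Analyzing Complexity and Numerical Stability

In Algorithm 1, each launch exchanges a constant number of vectors with the controller. Encoding and recoding cost $O(KN+K^2)$ operations per launch, and undoing the changes of basis costs the same order. A dense product costs $\Theta(N^2)$, so products dominate when $K\ll N$. Unlike the scheme of [1], the algorithm communicates at every step.

Let $\sigma>0$ be the least singular value among all $x\times x$ submatrices of the $\mathbf G_x$, $x\le K$. Suppose the results at step $d$ carry additive errors of total Frobenius norm $\eta_d$. Recoding turns them into errors of norm at most $\eta_d/\sigma$. Since each $\mathbf Q_d$ is orthogonal, the decoded states follow the base method with perturbations of that size. Thus the amplification does not compound over iterations. The constant $\sigma$ is independent of $T$ and $N$, but it depends on the size of the code.

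We make no stability claim for Algorithm 2. Its decoder uses negative powers of $\epsilon$, and its role is to establish the fundamental limit.

## VI. Conclusions

For large systems with black-box matrix access, the optimal convergence rate reduces to one-worker problems coupled by a single multiplier. With independent durations, cancellation and instant communication, it is attained by changing basis between iterations and decoding rarely. Adaptive replication then achieves at least a $1-1/e$ fraction of it.

Two problems remain open. One is the optimal cancellation policy for a fixed small cluster. The other is a stable code with short messages that attains Theorem 3.3.

## VII. Appendices

### A. Proof of Achievability in Theorem 3.1

We may assume $C>0$. Fix the plan and $\epsilon$, and let $M\to\infty$. Generate all timetables, launch types and durations as if workers were unlimited and states were always available. This agrees with the algorithm until its first failure. We bound four events using Hoeffding's inequality.

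*1) Overrun.* Each $t_{j,D}$ is a bounded variable plus $D$ bounded independent increments of mean $m$. It overruns the epoch with probability $e^{-\Omega(D)}$.

*2) Too many registers due.* Put $w(t)=\sum_{d\ge0}\Pr(t_{j,d}=t)$, extending the timetable indefinitely. The renewal equation
$$w(t)=\frac{\Pr(\xi>t)}{m}+\sum_{s=1}^t\Pr(\xi=s)\,w(t-s)$$
gives $w(t)=1/m$ by induction. Registers are independent. So more than $K/m+\Delta$ are due in a given slot with probability $e^{-\Omega(K^{1/3})}$.

*3) Late results.* Condition on the membership of group $(t,d)$, of size $x$, and write $\nu_s=\nu([1,s])$. The number of members due again within $s$ slots is binomial with mean at most $x\nu_s$. The number of results received by then is binomial with mean at least $(x+2\Delta)\nu_s$.

If $\nu_s=0$, no member is due. Otherwise, both variables involve $O(K)$ trials, and each crosses $(x+\Delta)\nu_s$ with probability $e^{-\Omega(K^{1/3})}$. Since $\xi$ is bounded, only a constant number of values of $s$ need checking. When results keep up with demand for all $s$, every register is refilled on time.

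*4) Too few workers.* Condition on timetables for which event 2 does not occur. Each slot has at most $D$ groups, so its number of launches is at most
$$\frac{K/m+\Delta}{\bar p}+D\Big(\frac{2\Delta}{\bar p}+1\Big)=\frac{Mhu_\Sigma}{1+2\epsilon}+o(M).$$
By (3), a launch occupies a copy of worker $i$ for an expected number of slots equal to
$$\sum_\tau\frac{u_{i\tau}}{u_\Sigma}\,\mathbb E\Big\lceil\frac{\min(V_i,\tau)}h\Big\rceil\le\frac{1+\epsilon}{hu_\Sigma}.$$
The number of copies occupied in a given slot is thus a sum of $O(M)$ independent indicators, with mean at most $M\frac{1+\epsilon}{1+2\epsilon}+o(M)$. It exceeds $M$ with probability $e^{-\Omega(M)}$.

There are polynomially many events in $K$, so an epoch fails with probability $o(1)$. Epochs are independent. By the law of large numbers, the long-run number of steps per unit time is
$$\frac{(1-o(1))D}{h\lceil(1+\epsilon)mD\rceil}\ \longrightarrow\ \frac{\beta}{k(1+\epsilon)(1+2\epsilon)}.$$
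Lemma 3.1 makes this arbitrarily close to $C$. Equations (1) and (4) give the exponent. ∎

### B. A Lower Bound for All Adaptive Schemes

**Lemma 7.1.** Fix $k,n,L$ and $\eta>0$. For large $N$ there is a random instance in the given class with the following property. Take any scheme that runs at most $n$ products at once and completes at most $L$. Order its completed products by $\pi'\prec\pi$ if $\pi'$ ends no later than $\pi$ starts. Then (5) holds with probability at least $1-\eta$. Starts and cancellations may depend on earlier results.

*Proof.* *1) The instance.* Let $\varphi(w)=\gamma/w$ for the general class and $\varphi(w)=\gamma(w+1/w)/2$ for the symmetric class. In both cases $\varphi(\rho)=1$. Let $\mathbf S$ be the $N\times N$ cyclic shift, and put $\mathbf B_0=\varphi(\mathbf S)$.

Take $J=nL+2k$ independent vectors $\boldsymbol\zeta_j\sim\mathcal N(\mathbf 0,\mathbf I/N)$. With $\mathbf U$ Haar orthogonal and independent of the first $k$ of them, set
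$$\mathbf B=\mathbf U\mathbf B_0\mathbf U^\top,\qquad\mathbf R=\mathbf U[\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k].$$
The other Gaussian vectors will be used to sample $\mathbf U$.

Let $\mathcal F$ consist of the $\mathbb R^J$-valued polynomials of degree at most $L+1$, divided by $1-z$. For $\mathbf f\in\mathcal F$ put $\Phi\mathbf f=\sum_jf_j(\mathbf B_0)\boldsymbol\zeta_j$. Write $\operatorname{av}$ for the average over $z=\varphi(w)$, with $w$ uniform on the unit circle.

For fixed scalar components $f,g$, the inner product $\langle f(\mathbf B_0)\boldsymbol\zeta_i,g(\mathbf B_0)\boldsymbol\zeta_j\rangle$ has variance $O(1/N)$. Its mean is zero for $i\ne j$ and tends to $\operatorname{av}(\bar fg)$ for $i=j$. The limiting form is positive definite on the finite-dimensional space $\mathcal F$. Hence, for large $N$, with probability at least $1-\eta$,
$$\|\mathbf R\|_F^2\le2k,\qquad\|\Phi\mathbf f\|^2\ge\tfrac12\operatorname{av}\|\mathbf f\|^2\quad\text{for all }\mathbf f\in\mathcal F.\tag{6}$$

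*2) Exposing the rotation.* Condition on the durations and on the scheme's randomness. Sample $\mathbf U$ gradually, maintaining a subspace $\mathcal K$ on which it is known. Given the past, the rest of $\mathbf U$ is a uniform isometry from $\mathcal K^\perp$ onto $(\mathbf U\mathcal K)^\perp$. By invariance of Haar measure, this remains true after exposing the image or preimage of any vector determined by the past.

To expose $\mathbf U^\top\mathbf q$ for $\mathbf q\notin\mathbf U\mathcal K$, take the normalized component of $\mathbf q$ orthogonal to $\mathbf U\mathcal K$. Let its preimage be the normalized projection of the next unused $\boldsymbol\zeta_j$ onto $\mathcal K^\perp$. This has the required uniform law, and $\mathcal K$ grows to $\mathcal K+\mathbb R\boldsymbol\zeta_j$.

Use the following order of exposure.

- First expose $\mathbf R$.
- Just before a product $\pi$ completes, expose the preimages of all running inputs not yet exposed. Then expose its result $\mathbf U\mathbf y_\pi$, where $\mathbf y_\pi=\mathbf B_0\mathbf U^\top\mathbf q_\pi$.
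- At the deadline, expose the preimages of the $k$ outputs.

This uses at most $nL+k$ further Gaussian vectors.

A running product that is not yet exposed started after all previously processed completions. Therefore $\mathbf U^\top\mathbf q_\pi$ lies in the span of the $\boldsymbol\zeta_j$ and the $\mathbf y_{\pi'}$ with $\pi'\prec\pi$. It follows that $\mathbf y_\pi=\Phi\mathbf f_\pi$ and $\mathbf U^\top\hat{\mathbf x}_j=\Phi\mathbf h_j$, where
$$\mathbf f_\pi=z\Big(\mathbf g_\pi+\sum_{\pi'\prec\pi}\alpha_{\pi'\pi}\mathbf f_{\pi'}\Big),\qquad\mathbf h_j=\mathbf g'_j+\sum_\pi\alpha'_{\pi j}\mathbf f_\pi.\tag{7}$$
The coefficients are constant in $z$. They may depend on the whole realization, which is harmless because (6) is uniform over $\mathcal F$.

*3) The degree of the determinant.* Let $\mathbf H(z)$ be the $k\times k$ matrix formed by the first $k$ coordinates of the $\mathbf h_j$. By (7), it is the path matrix of an acyclic graph with $k$ sources, $k$ sinks and internal vertex set $P$. Each internal vertex has weight $z$, and each edge has constant weight.

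The Lindström–Gessel–Viennot lemma [17] expresses every minor of a path matrix as a signed sum of weights of vertex-disjoint path families. Here the internal vertices of a family form at most $k$ chains. So every minor of $\mathbf H$ has degree at most $c_k(P)$. Consequently
$$f(z)=\det\big(\mathbf I-(1-z)\mathbf H(z)\big)$$
has degree at most $c=c_k(P)+k$, and $f(1)=1$.

*4) From degree to error.* The function $g(w)=w^cf(\varphi(w))$ is a polynomial with $g(\rho)=\rho^c$. Since $|g|^{2/k}$ is subharmonic, the Poisson kernel bound gives
$$\rho^{2c/k}\le\frac{2}{1-\rho}\operatorname{av}|f|^{2/k}.$$
We have $\mathbf U^\top\mathbf x_j^*=\Phi(\mathbf e_j/(1-z))$. Using (6), $|1-z|\le2$ and $\|\mathbf A\|_F^2\ge k|\det\mathbf A|^{2/k}$, we obtain
$$\|\hat{\mathbf X}-\mathbf X^*\|_F^2\ge\frac12\operatorname{av}\Big\|\mathbf H-\frac{\mathbf I}{1-z}\Big\|_F^2\ge\frac k8\operatorname{av}|f|^{2/k}\ge\frac{k(1-\rho)}{16}\rho^{2c/k}.$$
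Dividing by $\|\mathbf R\|_F^2\le2k$ proves (5). ∎

### C. Proof of the Converse in Theorem 3.1

Since (2) is unchanged by scaling, take $M=1$. The durations along a chain sum to at most $T$. Thus, for every $\lambda\ge0$,
$$c_k(P)\le\lambda kT+\sum_{\pi\in P}(1-\lambda V_\pi)_+,\tag{8}$$
where $V_\pi$ is the duration of $\pi$.

Consider the $j$-th product started by worker $i$, with duration $V$. Condition on the instance, the scheme's randomness and all other durations. This determines whether the product starts. It also determines the age $\tau$ at which it would be cancelled or reach the deadline if it had not finished.

The product completes exactly when $V\le\tau$, and it occupies the worker for $\min(V,\tau)$. If $\tau=0$, it contributes nothing. Otherwise put $\tau'=\min(\tau,1/\lambda)$. Its expected contribution to the sum in (8) is
$$p_i(\tau')-\lambda a_i(\tau')\le\psi_i(\lambda)b_i(\tau')\le\psi_i(\lambda)b_i(\tau).$$
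Each worker is occupied for at most $T$ in total. Summing over $i,j$ and minimizing over $\lambda$ gives
$$\mathbb E\,c_k(P)\le kCT.\tag{9}$$

By Markov's inequality, $c_k(P)\le k(C+\epsilon)T$ with probability at least $\epsilon/(C+\epsilon)$. Apply Lemma 7.1 with $L=\lceil nT/v_{\min}\rceil$ and $\eta=\epsilon/(2C+2\epsilon)$. Averaging over the random instance, some fixed instance has
$$\Pr\Big(\mathrm{err}\ge\tfrac{\sqrt{1-\rho}}6\rho^{(C+\epsilon)T+1}\Big)\ge\eta.$$
As $\eta$ does not depend on $T$, we get $E_1\le(C+\epsilon)\log(1/\rho)$ for every $\epsilon>0$. ∎

### D. Proof of Theorem 3.2

*(a)* Greene's theorem [18] states that $c_k(P)$ is the minimum of $\sum_A\min(|A|,k)$ over partitions of $P$ into antichains. Hence some union $Q$ of $t$ antichains satisfies $c_k(P)=kt+|P\setminus Q|$.

Let $s(\pi)$ be the largest size of a chain in $Q$ strictly below $\pi$. Run the scheme in stages $s=0,\dots,t$. In stage $s$, first run the products outside $Q$ with $s(\pi)=s$ one at a time, in an order extending $\prec$. Then run those in $Q$ with $s(\pi)=s$ simultaneously.

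This schedule respects $P$. Indeed, $\pi'\prec\pi$ implies $s(\pi')\le s(\pi)$, strictly if $\pi'\in Q$. Elements of $Q$ occur only in stages $0,\dots,t-1$. So any $k$ chains in the time order cover at most $kt+|P\setminus Q|$ products. Lemma 7.1 with $n=L=|P|$ proves (a).

*(b)* Put $D=\lfloor c_k(P)/k\rfloor$. If $D=0$, use (1) directly. Otherwise, let $\mathbf G$ have columns $\mathbf g_\pi$. Let $\mathbf A$ have entries $\alpha_{\pi'\pi}$ for $\pi'\prec\pi$, and zeros elsewhere. The matrix of results is the finite sum
$$\mathbf Y=\sum_{d\ge1}\epsilon^{d-1}\mathbf B^d\mathbf R\,\mathbf G\mathbf A^{d-1}.$$

Let $\mathcal O(\mathbf G,\mathbf A)$ stack the blocks $\mathbf G,\mathbf G\mathbf A,\dots,\mathbf G\mathbf A^{D-1}$ vertically. We claim that it has full row rank $kD$ almost surely. It suffices to find one complex choice of coefficients with this rank. We use the link between chains and Jordan blocks, as in Gansner [19].

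Choose at most $k$ disjoint chains with $kD$ elements in total, and restrict to these elements. Let $\mathbf A_0$ have ones on consecutive links and zeros elsewhere. Its Jordan type has at most $k$ parts, so it dominates $(D,\dots,D)$.

The Gerstenhaber–Hesselink theorem [20] says that the closure of a nilpotent similarity class contains every class whose type it dominates. Thus conjugates of $\mathbf A_0$ approach a matrix $\mathbf A_1$ with $k$ Jordan blocks of size $D$. If $\mathbf G_1$ selects the start of each block, then $\mathcal O(\mathbf G_1,\mathbf A_1)$ is a permutation matrix. By continuity, for some invertible $\mathbf Z$,
$$\mathcal O(\mathbf G_1,\mathbf Z\mathbf A_0\mathbf Z^{-1})=\mathcal O(\mathbf G_1\mathbf Z,\mathbf A_0)\mathbf Z^{-1}$$
is invertible. This proves the claim.

Let $[\mathbf L_1,\dots,\mathbf L_D]$ be a right inverse of $\mathcal O(\mathbf G,\mathbf A)$. For $j\le D$,
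$$\epsilon^{1-j}\mathbf Y\mathbf L_j=\mathbf B^j\mathbf R+\sum_{d>D}\epsilon^{d-j}\mathbf B^d\mathbf R\,\mathbf G\mathbf A^{d-1}\mathbf L_j.$$
The remainder has norm $O(\epsilon)\|\mathbf R\|_F$, uniformly in $N$ and $\mathbf B$. The decoder substitutes these estimates of $\mathbf B^j\mathbf R$ into the polynomial in (1). For small $\epsilon$ its error is at most $3\rho^{D+1}/(1-\gamma)$, which proves the bound.

There are finitely many orders on subsets of the labels. So the same coefficients and $\epsilon$ serve all of them. ∎

### E. Proof of Theorem 3.3

Let $P_T$ consist of the products contained in $[0,T]$, ordered by availability. At most $Mn$ products straddle any instant, so $c_K(P_T)+Mn$ is subadditive under time shifts. Independent mixing processes are jointly ergodic. Kingman's subadditive ergodic theorem [21] therefore gives
$$c_K(P_T)/(KT)\to\kappa_M$$
almost surely and in mean, for a constant $\kappa_M$.

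The decoder sees $P_{T-\delta}$. Apply Theorem 3.2 conditionally on the timing. The hard distribution in Lemma 7.1 can be chosen once for all orders of size at most $MnT/v_{\min}$. Hence $E_M=\kappa_M\log(1/\rho)$, and it remains to estimate $\kappa_M$.

*1) Upper bound.* Split each of $K$ chains into maximal runs on one worker. Consecutive runs are separated by at least $\delta$. So the time spans $I$ of the runs of one chain satisfy $\sum(|I|+\delta)\le T+\delta$.

Merge overlapping spans on the same worker. This does not increase the total cost $\sum(|I|+\delta)$, and it keeps every product of the chains covered. Therefore
$$\mathbb E\,c_K(P_T)\le\lambda K(T+\delta)+M\sum_i\mathbb E\,\Pi_i(\lambda,T),$$
which gives $\kappa_M\le C_\delta$.

*2) Lower bound.* Define $C^{(L)}$ by using $\mathbb E\,\Pi_i(\lambda,L)/L$ in (2). These functions are continuous in $\lambda$ and vanish for $\lambda\ge1/v_{\min}$. Since $\mathbb E\,\Pi_i$ is superadditive in $L$, they increase to $\psi_i^\delta$ along $L=2^j$. Compactness of $[0,1/v_{\min}]$ gives $C^{(L)}\to C_\delta$ along this sequence.

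Fix $L$ and $\epsilon\in(0,1)$. The duality argument of Lemma 3.1 gives randomized rules that select intervals from each worker's window $[0,L]$, with
$$\sum_i\mathbb E\sum_I(|I|+\delta)\le kL,\qquad\sum_i\mathbb E\sum_I\#_i(I)\ge kL(C^{(L)}-\epsilon).$$
We may assume that every selected interval contains a product. The rules may look at the whole window, because they are used only to exhibit chains.

For each of the $Mn$ workers, apply its rule on consecutive windows whose grid has an independent uniform offset. Keep each interval with probability $1-\epsilon$, and extend $[s,t]$ to $[s,t+\delta)$.

At a fixed time, the numbers of extended intervals contributed by different workers are independent. Each is bounded by a constant $A$ independent of $M$, and their total mean is at most $(1-\epsilon)K$.

Discard an interval if the other workers cover its left endpoint more than $K-A$ times. Conditionally on its own worker, this has probability $o(1)$ as $M\to\infty$, by Hoeffding's inequality.

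At most $K$ surviving intervals overlap anywhere. Assigning them greedily by left endpoint splits them into $K$ families of disjoint intervals. The products selected in each family form a chain. Thus $\kappa_M\ge(1-\epsilon)(C^{(L)}-\epsilon)-o(1)$. Let $M\to\infty$, then $\epsilon\to0$ and $L\to\infty$. ∎

### F. Proof of Theorem 4.1

*1) Upper bound.* The steps of the $K$ problems form $K$ disjoint chains. So (9) gives $C_{\rm rep}\le C$.

*2) The rate of a team.* Fix $(i,\tau)$ with $p=p_i(\tau)>0$. Write $a=a_i(\tau)$, $b=b_i(\tau)$, $q=1-p$, $\ell=a/p$ and $r=b/a\ge1$.

A team of $j$ copies of worker $i$ serves one problem. It restarts all its products at the first completion or after time $\tau$. With $S(t)=\Pr(V_i>t)$, its mean time per step is
$$T_j=\frac{\int_0^\tau S(t)^j\,dt}{1-q^j}.$$

On $[0,\tau]$ write $S=(1-s)q+s$, where $0\le s(t)\le1$ and $\int_0^\tau s=\ell$. Convexity gives $S^j\le(1-s)q^j+s$. Also $\tau q=b-a=\ell p(r-1)$. Hence
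$$T_j\le\ell+\frac{\tau q^j}{1-q^j}=\ell\Big(1+\frac{(r-1)q^{j-1}}{1+q+\dots+q^{j-1}}\Big).$$
The last fraction is nondecreasing in $q$. Since $\ell\le\tau$, we have $q\le p(r-1)$, that is, $q\le1-1/r$. Substituting this value gives
$$1/T_j\ge\big(1-(1-1/r)^j\big)/\ell.\tag{10}$$

*3) Converting a plan.* For each component $u=u_{i\tau}$ of a plan, write $r=j+f$ with $j$ an integer and $0\le f<1$. Form $\lfloor Mua(1-f)\rfloor$ teams of size $j$ and $\lfloor Muaf\rfloor$ teams of size $j+1$. By (3), this uses at most $M$ copies of each worker and at most $K$ teams in total.

By (10), the teams of this component have total rate at least
$$Mup\big[1-(1-1/r)^j(1-f/r)\big]-O(1)\ge(1-1/e)Mup-O(1).$$

Add idle teams to reach $K$. Divide $[0,T]$ into $K$ equal phases, and rotate the problems cyclically through the teams. As $T\to\infty$, every problem advances at the average team rate, which is at least $(1-1/e)\beta/k-O(1/M)$. Lemma 3.1 gives $C_{\rm rep}\ge(1-1/e)C$.

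*4) Sharpness.* Take an integer $r\ge2$ and $n=rk$. Let each duration be $1$ with probability $1/r$, and $\infty$ otherwise. Then $\psi_i(\lambda)=(1-\lambda)_+/r$, so $C=1$.

Consider any replication scheme. At time $t$, let $n_j(t)$ count the running copies of problem $j$ with age less than $1$. Given the history, each of them independently has duration $1$ with probability $1/r$.

The completed steps of problem $j$ occupy disjoint unit intervals, during each of which a copy of duration $1$ is running. So the expected total number of steps is at most
$$\int_0^T\mathbb E\sum_{j=1}^K\big[1-(1-1/r)^{n_j(t)}\big]dt\le KT\big[1-(1-1/r)^r\big],$$
by concavity and $\sum_jn_j(t)\le rK$. The last bracket tends to $1-1/e$ as $r\to\infty$. ∎

### G. Proof of Theorem 4.2

*1) Capacity.* Parametrize a timeout $\tau>1$ by $y=1/p(\tau)>1$. Direct integration gives
$$\frac bp=y+\frac1\mu,\qquad\frac ap=\ell(y):=1+\frac1\mu\Big(1-(y-1)\log\frac y{y-1}\Big).$$
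The function $\ell$ is convex, because $x\log(1+1/x)$ is concave.

For a plan of value $\beta>0$, let $\bar y$ be the average of $y$ with weights $u_{i\tau}p(\tau)/\beta$. By (3) and Jensen's inequality, $\beta\ell(\bar y)\le k$ and $\beta(\bar y+1/\mu)\le n$. A single timeout with parameter $\bar y$ attains the largest $\beta$ that these inequalities allow. Lemma 3.1 now gives the formula.

At $p=\theta$, the second entry of the maximum equals $1+\theta/\mu$. The first is smaller, since $\log(1-p)<-p$. Increasing $p$ slightly makes both smaller than $1+\theta/\mu$.

*2) Replication.* Call a running copy *mature* once its age reaches $1$. Let $H_j(t)$ count the mature copies of the current state of problem $j$ just before time $t$. That problem advances with intensity $\mu H_j(t)$.

Let $A$ be the expected total number of advances by time $T$, and assume $A>0$. For each advance let $H$ be the corresponding value of $H_j$, and put $\bar H=\mathbb E[\sum H]/A$. The intensity formula and Jensen's inequality give
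$$\mathbb E\sum_j\int_0^TH_j\,dt=\frac A\mu,\qquad\mathbb E\sum_j\int_0^T\mathbf 1_{\{H_j>0\}}\,dt=\mathbb E\sum\frac1{\mu H}\ge\frac A{\mu\bar H}.$$

Each advance also requires at least one unit of time with $H_j=0$, and at least $H$ units of worker time on immature copies. Counting the time available to problems and to workers gives
$$KT\ge A\Big(1+\frac1{\mu\bar H}\Big),\qquad\frac{KT}\theta\ge A\Big(\bar H+\frac1\mu\Big).$$
Use the first inequality if $\bar H\le1/\theta$ and the second otherwise. In both cases $KT\ge A(1+\theta/\mu)$, so $1/C_{\rm rep}\ge1+\theta/\mu$. When $1/\theta$ is an integer, teams of that size without timeouts attain equality. ∎
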